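# An elementary proof that small-step penalty pathfollowing tracks regular paths of parametric MPCCs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kungurtsev and Jäschke (2023) on penalty pathfollowing for parametric mathematical programs with complementarity constraints. Under their regularity and partial strict complementarity conditions, every positive penalty parameter is locally exact. Suppose a continuous path of strongly stationary points satisfies linear independence and the strong second order condition for the penalty problem. Then their algorithm, started near the primal-dual solution and run with sufficiently small steps, follows the path to any prescribed accuracy in finitely many iterations. Continuity and the step bound are not explicit in the original statement, and we show that neither can be omitted. The tracking proof applies one linear inequality twice and needs no analysis of active set changes.

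**Keywords** Parametric optimization · Complementarity constraints · Penalty methods · Pathfollowing · Error bounds

## 1 Introduction

Our subject is the numerical tracking, for $t\in[0,1]$, of solutions to the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\min_{x\in\mathbb R^{n+2n_c}}\ & f(x,t)\\
\text{s.t. }\ & h(x,t)=0,\quad g(x,t)\ge 0,\\
&0\le x_i\perp x_{i+n_c}\ge 0,\quad i=n+1,\dots,n+n_c .
\end{aligned}
\tag{1}
$$

The functions $f,g,h$ are twice continuously differentiable in $(x,t)$, and $a\perp b$ means $ab=0$. Such families occur in model predictive control of systems that switch between modes.

Kungurtsev and Jäschke (2023) move the complementarity products into the objective with a weight $\rho$. They follow the resulting nonlinear program (NLP) by solving one quadratic program (QP) per trial step. Their main result, Theorem 3.2, asserts under regularity conditions that one value of $\rho$ serves along the path, and that the algorithm reaches $t=1$ in finitely many steps while staying close to the path.

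We prove both assertions from two observations.

1. Their partial strict complementarity condition makes all complementarity multipliers nonnegative. The point in question is then a local minimizer already for $\rho=0$, so there is no penalty threshold to estimate.
2. A trial point for the parameter $t+\Delta t$ can be compared with the exact solution at the *old* parameter $t$. That solution is consistent with the estimated active sets, whatever happens between $t$ and $t+\Delta t$. The comparison costs only $O(\Delta t)$.

For tracking, we assume linear independence and the strong second order condition along the path, together with an accurate primal-dual start, as in the original. We also make explicit that the path is continuous and that the trial steps are sufficiently small. Without either condition the printed assertion is false (Sect. 4). The step bound can be met through the inputs of the unmodified algorithm. On the other hand, we do not assume isolatedness, finitely many active set changes, or that the iterates avoid exceptional parameter values.

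### 1.1 Previous literature

The only earlier proof of this theorem that we know is the original one. It combines the exact penalty results of Ralph and Wright (2004) with stability theorems of Kojima (1980) and Bonnans and Shapiro (2000). It then studies the penalty threshold near active set changes in two cases, using Bouza et al. (2008). Tracking is finally obtained from Kungurtsev and Diehl (2014, Theorem 4.2), with Dontchev et al. (2013) suggested as an alternative. We use none of these results. Beyond calculus and compactness, we need only the two textbook facts stated in Sect. 2.1.

Our individual tools are well known.

- The argument of Lemma 3.1 is the classical one behind Lipschitz stability of QPs and strong regularity (Hager 1979; Robinson 1980).
- Bounding the error by the optimality residual is standard; see Hager and Gowda (1999).
- Identifying active constraints through a power of that residual is due to Facchinei et al. (1998).
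- Induction on a contraction estimate is the usual way to prove tracking; see, for example, Dinh et al. (2012). Uniform constants along a compact path appear in Dontchev et al. (2013).

Our contribution is to combine these tools into a short proof for this algorithm, including its active set estimates and acceptance tests.

Tracking estimates are also available for other algorithms. Liao-McPherson et al. (2018) treat a semismooth predictor-corrector method, likewise with bounded parameter increments. Nurkanović et al. (2026) retain the complementarity constraints in the subproblems and allow solutions to jump. Kungurtsev (2026) studies working set methods on manifolds.

## 2 Background

This section fixes the optimality conditions, the class of paths, and the subproblem. All vector norms are maximum norms.

### 2.1 Optimality conditions and constraint qualifications

Let $\mathcal N=\{n+1,\dots,n+2n_c\}$, and let $i'$ denote the complementarity partner of $i\in\mathcal N$. Put

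$$
p(x)=\sum_{i=n+1}^{n+n_c}x_ix_{i'},\qquad f_\rho=f+\rho p,\qquad c=(h,g,x_{\mathcal N}).
$$

Let $\mathcal E$ index the components of $c$ belonging to $h$, and let $\mathcal I$ index the others. The penalty problem $P_\rho(t)$ is

$$
\min_x\ f_\rho(x,t)\quad\text{s.t.}\quad c_{\mathcal E}(x,t)=0,\quad c_{\mathcal I}(x,t)\ge0 .
$$

For $w=(x,y)$ write $L_\rho(w,t)=f_\rho-y^Tc$ and $H=\nabla^2_{xx}L_\rho$. Let $J$ be the Jacobian of $c$ with respect to $x$.

We call $w$ a *KKT pair* if $\nabla_xL_\rho=0$, $c_{\mathcal E}=0$, and $0\le c_i\perp y_i\ge0$ for $i\in\mathcal I$. Its active and strongly active sets are

$$
\mathcal A=\{i:c_i=0\},\qquad \mathcal S=\mathcal E\cup\{i\in\mathcal I:y_i>0\}.
$$

The *linear independence constraint qualification* (LICQ) says that $J_{\mathcal A}$ has full row rank. The *strong second order sufficient condition* (SSOSC) says that $w$ is a KKT pair and that $H$ is positive definite on $\ker J_{\mathcal S}$.

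We use two standard facts (Nocedal and Wright 2006, Chaps. 12 and 16).

**(F1)** At a KKT pair, call $d$ *critical* if $J_{\mathcal S}d=0$ and $J_{\mathcal A\setminus\mathcal S}d\ge0$. If $d^THd>0$ for every critical $d\neq0$, then $x$ is a strict local minimizer.

**(F2)** A feasible QP whose Hessian is positive definite on the null space of its equality constraints has a unique minimizer, characterized by the KKT conditions. Its multiplier is unique if the active constraint gradients are independent.

A feasible point $x$ of (1) is *strongly stationary*, or *S-stationary*, if there is $y=(\mu,\lambda,\sigma)$ with

$$
\nabla_xL_0=0,\qquad 0\le g\perp\lambda\ge0,\qquad \sigma_ix_i=0\ \ (i\in\mathcal N),\qquad \sigma_i\ge0\ \text{ if }x_i=x_{i'}=0 .
$$

The *MPCC-LICQ* is exactly the LICQ for $P_\rho(t)$, and it makes these multipliers unique. The *MPCC-SOSC* requires $d^T\nabla^2_{xx}L_0\,d>0$ for every $d\ne0$ satisfying

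$$
\nabla_xf^Td=0,\quad \nabla_xh\,d=0,\quad g+\nabla_xg\,d\ge0,\quad 0\le x_i+d_i\perp x_{i'}+d_{i'}\ge0\ \ (i\in\mathcal N).
\tag{2}
$$

As in Kungurtsev and Jäschke (2023, Definition 2.2), *partial strict complementarity* means that $\sigma_i+\sigma_{i'}>0$ for **every** complementarity pair.

### 2.2 Properties of the solution path

Fix $\rho>0$. We call a path $x^*:[0,1]\to\mathbb R^{n+2n_c}$ *regular* if it is continuous and each $x^*(t)$ is feasible for (1) and satisfies the LICQ and SSOSC for $P_\rho(t)$. Denote the corresponding KKT pair by $w^*(t)=(x^*(t),y^*(t))$.

The function $w^*$ is then continuous. Indeed, let $\mathcal A$ be the active set at $s$. For $t$ near $s$, the vector $y^*(t)$ vanishes outside $\mathcal A$, and stationarity gives $y^*_{\mathcal A}(t)=(J_{\mathcal A}J_{\mathcal A}^T)^{-1}J_{\mathcal A}\nabla_xf_\rho$, evaluated at $(x^*(t),t)$.

### 2.3 The predictor-corrector subproblem

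Set $r_i=c_i$ for $i\in\mathcal E$ and $r_i=\min(c_i,y_i)$ for $i\in\mathcal I$. The optimality residual

$$
\eta(w,t)=\|(\nabla_xL_\rho,\ r)\|
$$

is locally Lipschitz and vanishes exactly at KKT pairs.

Fix $\gamma\in(0,1)$. At $(w,t)$ the method selects constraints $\mathcal F$ to impose as equalities and constraints $\mathcal Z$ to discard:

$$
\mathcal F=\mathcal E\cup\{i\in\mathcal I:\ c_i\le\eta^\gamma<y_i\},\qquad
\mathcal Z=\{i:\ c_i\text{ is a component of }g,\ c_i>\eta^\gamma\}.
$$

For a step $\delta\ge0$, let $\ell(d)=c(x,t)+\delta\,\nabla_tc(x,t)+J(x,t)d$. The subproblem is

$$
\begin{aligned}
\min_d\ &\nabla_xf_\rho(x,t+\delta)^Td+\tfrac12d^TH(w,t)d\\
\text{s.t. }\ &\ell_i(d)=0\ \ (i\in\mathcal F),\qquad \ell_i(d)\ge0\ \ (i\notin\mathcal F\cup\mathcal Z).
\end{aligned}
\tag{3}
$$

This is subproblem (15) of Kungurtsev and Jäschke (2023), whose variable bounds apply to $x+d$. The *trial point* is $w^+=(x^+,y^+)$, where $x^+=x+d$ and $y^+$ is the QP multiplier, extended by zero on discarded constraints.

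## 3 The penalty method

### 3.1 Description of the algorithm

The original paper uses one symbol for the tolerance of the algorithm and the accuracy in the theorem. We call them $\tau$ and $\epsilon$, and allow $\tau=\epsilon$.

> **Algorithm 1** (Kungurtsev and Jäschke 2023)
>
> **Input:** $\rho>0$, $\tau>0$, $\alpha>1$, $\Delta t_0\in(0,1]$, and a primal-dual point $w_0$ near $w^*(0)$.
>
> Set $t=0$, $w=w_0$, $\Delta t=\Delta t_0$. While $t<1$:
>
> 1. Compute $w^+$ from (3) with $\delta=\Delta t$.
> 2. If $p(x^+)>\tau$, increase $\rho$ and return to Step 1.
> 3. If $\eta(w^+,t+\Delta t)<\tau$, accept: set $w\leftarrow w^+$, then $t\leftarrow t+\Delta t$, then $\Delta t\leftarrow\min(\alpha\Delta t,1-t)$. Otherwise set $\Delta t\leftarrow\Delta t/\alpha$.

We write $(t_k,w_k)$ for the initial and accepted iterates.

An acceptance increases $\Delta t$ by at most $\alpha-1$ times the advance in $t$, and a rejection decreases it. Hence every trial step satisfies

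$$
\Delta t\le\Delta t_0+(\alpha-1)t\le\Delta t_0+\alpha-1 .
\tag{4}
$$

Any prescribed bound on the steps can therefore be enforced through the inputs.

### 3.2 Estimates for one step

Throughout this subsection the path is regular. Define

$$
G(w,t)=\begin{pmatrix}\nabla_xL_\rho\\ c\end{pmatrix},\qquad
M(w,t)=\nabla_wG=\begin{pmatrix}H&-J^T\\ J&0\end{pmatrix}.
$$

We shall use the monotonicity of complementarity: if $0\le a\perp b\ge0$ and $0\le\tilde a\perp\tilde b\ge0$, then

$$
(a-\tilde a)(b-\tilde b)=-a\tilde b-\tilde ab\le0 .
\tag{5}
$$

**Lemma 3.1** *Fix $s\in[0,1]$, and let $\mathcal S\subseteq\mathcal A$ be the strongly active and active sets of $w^*(s)$. There is $\kappa$ such that, for all $(w,t)$ near $(w^*(s),s)$,*

$$
\|(u,v)\|\le\kappa\,\|M(w,t)(u,v)-(0,a)\|
\tag{6}
$$

*for every triple $(u,v,a)$ with*

$$
a_i=0\ \ (i\in\mathcal S),\qquad v_i=0\ \ (i\notin\mathcal A),\qquad v^Ta\le0 .
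\tag{7}
$$

*Proof* Suppose (7) holds and the norm on the right of (6) vanishes at $(w^*(s),s)$. Then $Hu=J^Tv$ and $Ju=a$. Thus $J_{\mathcal S}u=0$ and $u^THu=v^Ta\le0$, so the SSOSC gives $u=0$. Then $a=0$ and $J^Tv=0$, and the LICQ gives $v=0$.

That norm therefore has a positive minimum on the compact set of unit triples satisfying (7). It stays above half this minimum when $M$ changes slightly. Scaling gives (6). $\square$

**Lemma 3.2** *There are $R,C>0$ with the following property. Let $0\le t\le t+\delta\le1$, $\delta\le R$, and $e:=\|w-w^*(t)\|\le R$. Then (3) has a unique primal-dual solution, and with $\eta=\eta(w,t)$,*

$$
e\le C\eta,
\tag{8}
$$

$$
\|w^+-w^*(t)\|\le\tfrac12e+C\delta,
\tag{9}
$$

$$
\max\{\eta(w^+,t+\delta),\ p(x^+)\}\le\tfrac12\eta+C\delta .
\tag{10}
$$

*Proof* It suffices to prove the conclusions for $(w,t,\delta)$ in a neighborhood of each point $(w^*(s),s,0)$. These points form a compact curve. Finitely many such neighborhoods cover it, and their union contains all admissible triples within some distance $R$ of it.

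Fix $s$, with $\mathcal S$ and $\mathcal A$ as in Lemma 3.1. The symbols $O$ and $o$ refer to the limit $(w,t,\delta)\to(w^*(s),s,0)$, and all claims are made sufficiently near this limit. Starred quantities, including $c^*=c(x^*(t),t)$, are evaluated at $t$. The quantities $c,r,G,H,J,M$ are evaluated at $(w,t)$.

Continuity and complementarity give

$$
c_i^*=0,\ \ r_i=c_i\quad(i\in\mathcal S),\qquad\quad y_i^*=0,\ \ r_i=y_i\quad(i\notin\mathcal A).
\tag{11}
$$

Since $M$ is continuous, Taylor's formula gives

$$
M(w-w^*)=G-(0,c^*)+o(e).
\tag{12}
$$

*The error bound.* Take

$$
u=x-x^*,\qquad v=y-r-y^*,\qquad a=c-r-c^* .
$$

For $i\in\mathcal I$ we have $0\le c_i-r_i\perp y_i-r_i\ge0$. Hence (7) follows from (5) and (11). By (12),

$$
M(u,v)-(0,a)=(\nabla_xL_\rho,r)-M(0,r)+o(e)=O(\eta)+o(e).
$$

Lemma 3.1 yields $e\le\|(u,v)\|+\eta\le O(\eta)+o(e)$. Absorbing the last term proves (8).

*The estimated sets.* By (8), both $\|y-y^*\|$ and $\|c-c^*\|$ are $O(\eta)$. They are therefore at most $\eta^\gamma$, since $\eta\to0$ and $\gamma<1$. Thus $y_i>\eta^\gamma$ forces $y_i^*>0$, and $c_i>\eta^\gamma$ forces $c_i^*>0$. By complementarity,

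$$
c_i^*=0\quad(i\in\mathcal F),\qquad\quad y_i^*=0\quad(i\in\mathcal Z).
\tag{13}
$$

Moreover $\mathcal S\subseteq\mathcal F\subseteq\mathcal A$. For $i\in\mathcal S\cap\mathcal I$, (11) gives $c_i\le\eta^\gamma$, while $y_i$ has a positive limit. For $i\notin\mathcal A$, it is $c_i$ that has a positive limit.

*The trial point.* Temporarily discard from (3) all constraints outside $\mathcal A$. The remaining constraints have independent gradients, so they are feasible. The matrix $H$ is positive definite on $\ker J_{\mathcal S}\supseteq\ker J_{\mathcal F}$, since otherwise a limit of unit vectors would violate the SSOSC at $s$. By (F2), this reduced QP determines a unique $w^+$. Take

$$
(u,v)=w^+-w^*,\qquad a=\ell(d)-c^* .
$$

By (11) and (13), $a_i=0$ on $\mathcal F$ and $v_i=0$ on all discarded constraints. For every other index, (5) gives $a_iv_i\le0$. So (7) holds again.

Stationarity in the QP and the definition of $\ell$ say that

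$$
G+M(w^+-w)=(0,\ell(d))+O(\delta).
$$

Adding (12) gives $M(u,v)-(0,a)=o(e)+O(\delta)$. Lemma 3.1 now yields

$$
\|w^+-w^*\|\le o(e)+O(\delta).
\tag{14}
$$

In particular $d\to0$, so the temporarily discarded constraints hold strictly. Hence $(d,y^+)$ satisfies the KKT conditions of the full problem (3), and by (F2) it is the unique primal-dual solution.

Inequality (9) follows from (14). Finally, $\eta(\cdot,\cdot)$ and $p$ are locally Lipschitz and vanish at $(w^*,t)$ and $x^*$, respectively. By (14) and (8), both $\eta(w^+,t+\delta)$ and $p(x^+)$ are at most $o(\eta)+O(\delta)$, which proves (10). $\square$

### 3.3 Theoretical guarantees

**Theorem 3.3** *Let $\rho>0$. For each $t\in[0,1]$, let $x^*(t)$ be an S-stationary point of (1) satisfying the MPCC-LICQ.*

**(a)** *At every $t$ where the MPCC-SOSC and partial strict complementarity hold, $x^*(t)$ is a KKT point and a strict local minimizer of $P_\rho(t)$.*

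*For the remaining parts, suppose that $x^*$ is continuous and that the SSOSC for $P_\rho(t)$ holds at $x^*(t)$ for every $t$.*

**(b)** *For all $\epsilon,\tau>0$ there are $\epsilon_0,\bar\Delta>0$ with the following property. Every run of Algorithm 1 with $\|w_0-w^*(0)\|\le\epsilon_0$ and trial steps at most $\bar\Delta$ has uniquely solvable subproblems, never changes $\rho$, and reaches $t_K=1$ after finitely many trials. Its iterates satisfy*

$$
\|w_k-w^*(t_k)\|\le\epsilon,\qquad k=0,\dots,K .
$$

**(c)** *If $\rho$ is held fixed by omitting Step 2, there are $\bar\Delta,C>0$, independent of $\tau$, such that for every $\tau>0$ the property in (b) holds with $\epsilon=C\tau$ and some $\epsilon_0>0$.*

*The constants do not depend on $\alpha$ or $\Delta t_0$. The step bound holds automatically if $\Delta t_0+\alpha-1\le\bar\Delta$.*

*Proof Outline* For (a), we verify second order sufficiency at $\rho=0$ and then add the nonnegative penalty. For (b) and (c), inequality (9) keeps the iterates near the path, (10) shows that short steps are accepted, and (8) converts the tolerance into an error bound.

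*Proof* (a) Consider a complementarity pair. If both variables vanish, both multipliers are nonnegative by S-stationarity. Otherwise one multiplier is zero, and partial strict complementarity makes the other positive. Thus $\sigma\ge0$, and every pair contains an index $i$ with $\sigma_i>0$. In particular, $x^*(t)$ is a KKT point of $P_0(t)$.

A critical direction $d$ for $P_0(t)$ has $\nabla_xf^Td=y^TJd=0$. It also has $x_i^*=d_i=0$ whenever $\sigma_i>0$. A small positive multiple of $d$ therefore satisfies (2). By the MPCC-SOSC and (F1), $x^*(t)$ is a strict local minimizer of $P_0(t)$.

The term $\rho p$ is nonnegative on the feasible set and vanishes at $x^*(t)$, so the point is also a strict local minimizer of $P_\rho(t)$. The KKT conditions hold with bound multipliers $\sigma_i+\rho x^*_{i'}\ge0$.

(c) The path is regular, so take $R$ and $C$ from Lemma 3.2. By uniform continuity of $w^*$, choose $\bar\Delta\in(0,R]$ such that

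$$
C\delta+\|w^*(t+\delta)-w^*(t)\|\le R/2\qquad\text{whenever }\delta\le\bar\Delta\text{ and }0\le t\le t+\delta\le1 .
\tag{15}
$$

Choose $\epsilon_0\in(0,R]$ small enough to ensure $\eta(w_0,0)<\tau$. Then every iterate satisfies

$$
\|w_k-w^*(t_k)\|\le R,\qquad \eta(w_k,t_k)<\tau .
$$

The first inequality is preserved by (9) and (15), and the second is the acceptance test. Lemma 3.2 thus applies to every trial, and (8) bounds every error by $C\tau$.

By (10), a trial with $\Delta t\le\delta_\tau:=\tau/(2C)$ has both $\eta(w^+,t+\Delta t)<\tau$ and $p(x^+)<\tau$. A rejection can therefore occur only when $\Delta t>\delta_\tau$. It follows that each string of rejections is finite, and that every accepted step except possibly the last has length at least $\min(\Delta t_0,\delta_\tau/\alpha)$. So the run reaches $t=1$ after finitely many trials.

(b) Repeat the proof of (c), first decreasing $R$ so that $R\le\epsilon$ and then requiring also $\bar\Delta\le\delta_\tau$. Every trial now has $p(x^+)<\tau$, so Step 2 never acts. Every error is at most $R\le\epsilon$.

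None of these choices involves $\alpha$ or $\Delta t_0$, and the last assertion follows from (4). $\square$

We close the section by comparing assumptions. Theorem 3.2 of Kungurtsev and Jäschke (2023) assumes isolated S-stationary points satisfying the MPCC-LICQ and MPCC-SOSC, with partial strict complementarity on a set $\mathcal D$ that contains $0$ and $1$ and has finite complement. Its first conclusion is that some sufficiently large $\rho$ makes $x^*(t)$ a (local) solution of $P_\rho(t)$ for all $t\in\mathcal D$. Part (a) gives this for every $\rho>0$.

Its second conclusion is finite tracking with that $\rho$ under four further conditions:

1. an accurate start, which by the input of the algorithm includes the multipliers;
2. the SSOSC for $P_\rho(t)$ along the path;
3. finitely many changes of the complementarity active set;
4. $t_k\in\mathcal D$ for all $k$.

With continuity and the step bound made explicit, part (b) with $\tau=\epsilon$ gives this conclusion without conditions 3 and 4. Part (c) adds that, for fixed $\rho$, one step bound serves for all accuracies. To use an arbitrary $\alpha>1$, one may take $\Delta t_0\le\bar\Delta$ and include $\bar\Delta$ in the minimum in Step 3. The proof is unchanged.

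## 4 Examples

The first example illustrates the scope of the theorem. The others show why its qualifications are needed.

### 4.1 Example 1: infinitely many active set changes

Let $b(t)=t^5\sin(1/t)$ with $b(0)=0$, which is twice continuously differentiable. Consider

$$
\min\ (x_1-b(t))^2+(x_2+b(t))^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0 .
$$

This is a reparametrization of Example 1 of Kungurtsev and Jäschke (2023). The path $x^*=(\max(b,0),\max(-b,0))$ changes branch infinitely often. Its multipliers $\sigma=(2x_2^*,2x_1^*)$ are nonnegative, and the penalty Hessian $\begin{pmatrix}2&\rho\\ \rho&2\end{pmatrix}$ is positive definite for $0<\rho<2$. Parts (b) and (c) apply for these $\rho$.

For $\rho\ge2$ the SSOSC fails at the zeros of $b$. It is therefore useful that Theorem 3.3 does not require $\rho$ to be large.

### 4.2 Example 2: the step bound cannot be omitted

Fix any $\alpha>1$ and $\beta\in(1/\alpha,1)$. Choose a smooth function $q$ with

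$$
q(\xi)=\xi\ \text{ for }\xi\le1/\alpha,\qquad q'>0\ \text{ on }[0,\beta],\qquad q(\beta)=q(1)=1,
$$

and consider

$$
\min\ \int_0^{x_1}q(\xi)\,d\xi-tx_1+x_2+x_3\quad\text{s.t.}\quad0\le x_2\perp x_3\ge0 .
$$

Let $x^*(t)=(\xi(t),0,0)$, where $\xi(\cdot)$ is the inverse of $q|_{[0,\beta]}$. This is a smooth path of isolated S-stationary points with $\sigma_2=\sigma_3=1$ and a constant active set. All printed hypotheses of the original theorem hold, for every $\rho$ and with $\mathcal D=[0,1]$.

Start exactly at $w^*(0)$, with $\Delta t_0=(\alpha-1)/(\alpha^K-1)$ for some integer $K\ge1$. Put $t_k=(\alpha^k-1)/(\alpha^K-1)$, so that $t_k<1/\alpha$ for $k<K$.

At the point $(t_k,0,0)$ with multipliers $(1,1)$ and $k<K$, subproblem (3) fixes both bounds and minimizes $(t_k-t_{k+1})d_1+\frac12d_1^2$. It returns $(t_{k+1},0,0)$ with the same multipliers. Both $p$ and the residual vanish there, even at $t_K=1$, because $q(1)=1$.

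Every step is accepted, and the run ends at $x_1=1$, whereas $x_1^*(1)=\beta$. The error $1-\beta$ is independent of $\tau$ and $K$. Thus an exact start, an arbitrarily small tolerance and an arbitrarily small first step do not together guarantee tracking.

### 4.3 Example 3: continuity cannot be omitted

Minimize $(x_1^2-1)^2+x_2+x_3$ subject to $0\le x_2\perp x_3\ge0$. Select $x^*(t)=(1,0,0)$ for $t<1$ and $x^*(1)=(-1,0,0)$. Again all printed hypotheses hold. Started exactly, the algorithm never changes $x$, so its final error is $2$ for every choice of steps.

### 4.4 Example 4: the meaning of partial strict complementarity

A weaker condition requires $\sigma_i+\sigma_{i'}>0$ only when $x_i=x_{i'}=0$; see, for example, Nurkanović et al. (2026, Definition 8). Parts (b) and (c) use neither version. Under the weaker one, however, no uniform penalty parameter need exist. With $b=t-\frac12$, consider

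$$
\min\ \tfrac12(x_1-b^4)^2+\tfrac12(x_2-b^2)^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0 .
$$

The points $x^*(t)=(b^4,0)$ are isolated S-stationary points satisfying the MPCC-LICQ and MPCC-SOSC. The weaker condition holds for $t\neq\frac12$. In $P_\rho(t)$, the multiplier of $x_2\ge0$ would have to be $\rho b^4-b^2$, which is negative for $0<b^2<1/\rho$. The first conclusion of the original theorem thus depends on the definition its authors give.

## 5 Conclusion

Under the assumptions of Kungurtsev and Jäschke, local exactness of the penalty follows from the signs of the multipliers and the classical second order condition. For a regular path, an accurate start and small steps, finite tracking follows from two applications of Lemma 3.1, one to the current point and one to the trial point. Both points are compared with the solution at the current parameter, so active set changes never have to be located, classified or counted.
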